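# When Resource Types Are Combined: Sharp Price-of-Anarchy Bounds from the Structure of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiagent systems are often assembled from several types of resources, each with its own efficiency guarantee. Chandan, Paccagnan and Marden observed that the price-of-anarchy of such a system can exceed that of every type used alone. We determine how large the excess can be.

Consider unweighted atomic congestion games with positive, nondecreasing latencies and any number of agents. If every type alone has price-of-anarchy at most $P>1$, the worst case for their combination is exactly
$$P+\frac{(4P-1)(P-1)^2}{5P-2}\;\sim\;\frac45P^2 .$$
The proof rests on a complete description of the sets of smoothness parameters that arise from (possibly infinite) families of such latencies with finite price-of-anarchy. The same description gives the best possible bound on the efficiency of approximate equilibria in terms of that of exact ones. For weighted games with continuous latencies and arbitrary resource capacities, the worst case is $(\frac23+o(1))P^{4/3}$. For unweighted games with $n$ agents, combining types loses at most a factor depending only on $n$, and the best such factor is asymptotic to $\frac12\sqrt{(e-1)(n-1)!}$.

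## I. Introduction

Large shared systems are rarely built from one kind of resource. A road network contains both narrow streets and highways, and a computing platform contains machines that respond very differently to load. When agents choose among these resources selfishly, the standard performance certificate is the *price-of-anarchy*, the worst ratio between equilibrium cost and optimal cost.

A designer would like to certify each type of resource separately and deduce a certificate for the whole system. In nonatomic routing this loses nothing: for standard latency classes containing the constants, the price-of-anarchy of a union is the largest of the individual values [8].

Chandan, Paccagnan and Marden [1] pointed out that this rule fails in local resource allocation games. They report two types with prices-of-anarchy $1.857$ and $2$ whose combination has price-of-anarchy $2.6$. They also show that the rule is restored if the agents' costs are suitably rescaled or optimally redesigned. Without such an intervention, what do the individual certificates still guarantee?

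### A. Related Works

Exact values of the price-of-anarchy are known for affine [3], [4] and polynomial [5] congestion games. Roughgarden [2] proved that smoothness is tight for every family of latencies, using worst-case games with at most two latency functions. Tightness was extended to weighted games [6], to approximate equilibria [7], and to arbitrary distribution rules with a fixed number of agents [1]. Optimal local tolls can be designed one type at a time [9].

These results compute the price-of-anarchy of a *given* family. We are not aware of earlier bounds for a union in terms of the values of its parts. Obtaining sharp ones leads to the inverse problem of deciding which sets of smoothness parameters occur. Such sets are known to be convex (see, e.g., [10]). We show that in congestion games they also obey a composition law. Approximate equilibria have been analyzed sharply for polynomial latencies [7], [11], [12], whereas our bound uses only the exact price-of-anarchy of the family.

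Two ideas in our constructions come from elsewhere. Slowly varying latencies make atomic games behave like nonatomic ones [13], and dilation functions such as $s\mapsto\sup_t g(st)/g(t)$ are submultiplicative [14].

### B. Our Contributions

Latencies are positive and nondecreasing throughout. Unless stated otherwise, games are unweighted and the number of agents is unrestricted.

1. We characterize the sets of smoothness parameters of all (possibly infinite) families of latencies with finite price-of-anarchy (Theorem 2).
2. We determine the worst price-of-anarchy of a union of two families with given guarantees $P,Q>1$ (Theorem 3). For $P=Q$ we give a closed form, valid for any number of families (Theorem 4). The exponent $2$ persists for polynomials with nonnegative coefficients (Theorem 5).
3. We give the sharp bound for approximate equilibria in terms of the exact price-of-anarchy (Corollary 1).
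4. We solve the combination problem asymptotically for a fixed number of agents (Theorem 6), and for weighted games with continuous latencies and arbitrary capacities (Theorem 7).

The longer proofs are in the appendix.

## II. Problem Statement

We use the model of [1]. A *type* is a pair $(c,f)$ of positive functions on the positive integers, with the convention $c(0)=0$. A game over a set of types $T$ has agents $1,\dots,n$, a finite resource set $\mathcal R$, and action sets $\mathcal A_i\subseteq2^{\mathcal R}$. Each resource $r$ has a type $(c_r,f_r)\in T$ and a value $v_r\ge0$. If $|a|_r$ agents use $r$ in the allocation $a$, the system cost and the local costs are
$$C(a)=\sum_{r\in\mathcal R}v_rc_r(|a|_r),\qquad J_i(a)=\sum_{r\in a_i}v_rf_r(|a|_r).$$

For $\alpha\ge1$, an allocation $a$ is an *$\alpha$-equilibrium* if $J_i(a)\le\alpha J_i(a_i',a_{-i})$ for all $i$ and all $a_i'\in\mathcal A_i$. Nash equilibria are the case $\alpha=1$. We write $\mathrm{PoA}^n(T)$ for the supremum of $C(a)/\min C$ over the Nash equilibria $a$ of all $n$-agent games over $T$. Games with $\min C=0$ are disregarded, since all their $\alpha$-equilibria have cost zero.

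A *latency* is a nondecreasing function $\ell:\{1,2,\dots\}\to(0,\infty)$. It defines the congestion type $f=\ell$, $c(x)=x\ell(x)$. A *family* $L$ is a nonempty, possibly infinite, set of latencies. We set $\mathrm{PoA}(L)=\sup_n\mathrm{PoA}^n(L)$ and define $\mathrm{PoA}_\alpha(L)$ in the same way for $\alpha$-equilibria. Braces are omitted for a single latency.

We address two questions:

1. If $\mathrm{PoA}(L)\le P$ and $\mathrm{PoA}(L')\le Q$, how large can $\mathrm{PoA}(L\cup L')$ be?
2. Which sets of smoothness parameters can a family have?

## III. The Smoothness Framework

For a finite set of types $T$, Theorem 5 of [1] states that $1/\mathrm{PoA}^n(T)$ is the largest $\rho$ for which some $\nu\ge0$ satisfies
$$c(y)-\rho\,c(x)+\nu\big[(x-z)f(x)-(y-z)f(x+1)\big]\ge0 \tag{1}$$
for all $(c,f)\in T$ and all integers with $0\le z\le\min\{x,y\}$ and $1\le x+y-z\le n$. The shorter list of constraints in [1] is equivalent, because it contains the extreme values of $z$.

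For arbitrary types, separate certificates guarantee nothing. The types $(x,1)$ and $(x,\varepsilon)$ each have price-of-anarchy $1$, yet together they can make a single agent indifferent between system costs $1$ and $1/\varepsilon$. A bound appears once an agent alone on a resource pays its true cost.

**Theorem 1.** *Let $1\le Q\le P$, and let $T_1,\dots,T_m$ be finite sets of types satisfying $f(1)=c(1)$. If $\mathrm{PoA}^n(T_1)\le P$ and $\mathrm{PoA}^n(T_j)\le Q$ for $j\ge2$, then*
$$\mathrm{PoA}^n(T_1\cup\dots\cup T_m)\le PQ .$$
*Two types attain this bound when $n\ge\max\{2,Q\}$.*

*Proof.* Let $(\nu_j,\rho_j)$ be optimal for $T_j$. The triples $(1,0,0)$ and $(0,1,0)$ give $\rho_j\le\nu_j\le1$. Choose $k$ with $\nu_k$ minimal. Each feasible set is convex and contains the origin, so $(\nu_k,\rho_j\nu_k/\nu_j)$ is feasible for $T_j$. For $j\ne k$, its second coordinate is at least $\rho_j\rho_k\ge1/(PQ)$. Hence $(\nu_k,1/(PQ))$ is feasible for the union.

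If $f\equiv1$ for every type, (1) shows that the price-of-anarchy is the ratio of the largest to the smallest value of $c(x)/x$. Take $c_1(1)=1$, $c_1(x)=Px$ for $x\ge2$, and $c_2(x)=\max\{1,x/Q\}$. The two types and their union give $P$, $Q$ and $PQ$. ∎

In this example the agents ignore congestion altogether. Congestion games require a finer analysis. Let $S(L)$ be the set of $(\lambda,\mu)\in\mathbb R^2$ such that
$$y\,\ell(x+1)\le\lambda\,c(y)+\mu\,c(x)\qquad\text{for all }\ell\in L\text{ and integers }x,y\ge0. \tag{2}$$
For $\ell\in L$ and $1\le y\le x$, we call
$$(B,A)=\Big(\frac{c(y)}{c(x)},\ \frac{y\,\ell(x+1)}{c(x)}\Big)$$
a *point* of $L$. Note that $0<B\le1$.

The constraints with $y=0$ or $y>x$ together amount to $\mu\ge0$ and $\lambda\ge1$. Thus $(\lambda,\mu)\in S(L)$ if and only if $\lambda\ge1$, $\mu\ge0$, and $A\le\lambda B+\mu$ at every point of $L$.

The next lemma is due to [2] for $\alpha=1$; see [7] for general $\alpha$. We include a short proof in the appendix.

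**Lemma 1.** *For every family $L$ and every $\alpha\ge1$,*
$$\mathrm{PoA}_\alpha(L)=\inf\Big\{\frac{\alpha\lambda}{1-\alpha\mu}:(\lambda,\mu)\in S(L),\ \alpha\mu<1\Big\},$$
*and the infimum is attained when it is finite.*

In particular,
$$\mathrm{PoA}(L)\le P\iff(\lambda,1-\lambda/P)\in S(L)\ \text{ for some }\lambda\in[1,P]. \tag{3}$$
Combining two families therefore loses efficiency exactly when they cannot share a value of $\lambda$.

## IV. Smoothness Profiles

Our starting observation is that two smoothness inequalities can be chained through an intermediate load.

**Lemma 2 (Composition).** *Let $(\lambda,\mu),(\lambda',\mu')\in S(L)$, and let $s>0$ satisfy $s\mu'<1$. Then*
$$\Big(\frac{\lambda\lambda'}{1-s\mu'},\ \frac{\mu}{s}\Big)\in S(L).$$

*Proof.* The constraints with $y=0$ are clear. Fix $\ell\in L$, $x\ge0$ and $y\ge1$, and let $z=\lceil sy\rceil$. Since $c(z-1)\le sy\,\ell(z)$, inequality (2) for $(\lambda',\mu')$ at $(z-1,y)$ gives
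$$(1-s\mu')\,y\,\ell(z)\le\lambda'c(y).$$
Now multiply (2) for $(\lambda,\mu)$ at $(x,z)$ by $y/z\le1/s$:
$$y\,\ell(x+1)\le\lambda\,y\,\ell(z)+\frac\mu s\,c(x)\le\frac{\lambda\lambda'}{1-s\mu'}\,c(y)+\frac\mu s\,c(x).\qquad∎$$

For a family with finite price-of-anarchy, define its *smoothness profile* by
$$\phi_L(b)=\inf\{\lambda b+\mu:(\lambda,\mu)\in S(L)\},\qquad0\le b\le1 .$$
Every point of $L$ satisfies $A\le\phi_L(B)$. The profile therefore determines $S(L)$, which consists of the lines of slope at least $1$ that lie above $\phi_L$.

Call a function $\phi:[0,1]\to[0,\infty)$ *admissible* if

- **(a)** $\phi$ is continuous and $\phi(0)=0$;
- **(b)** $\phi(b)-b$ is concave and nondecreasing;
- **(c)** $\phi(bb')\le\phi(b)\phi(b')$ for all $b,b'\in[0,1]$.

Condition (c) expresses Lemma 2. The next theorem shows that there are no further restrictions.

**Theorem 2.** *If $\mathrm{PoA}(L)<\infty$, then $\phi_L$ is admissible and*
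$$\mathrm{PoA}_\alpha(L)=\frac1{\phi_L^{-1}(1/\alpha)}\qquad\text{for all }\alpha\ge1. \tag{4}$$
*Conversely, every admissible $\phi$ is the profile of a (possibly infinite) family with finite price-of-anarchy. The family can be chosen so that each $(b,\phi(b))$ with $0<b<1$ is a limit of its points.*

We can now identify the worst profile compatible with a given guarantee. For $P\ge1$, let
$$\Phi_P(b)=\inf_{k\in\{1,2,\dots\}}\Big(b^{1/k}+1-\frac1P\Big)^k .$$

**Lemma 3.** *The function $\Phi_P$ is admissible and $\Phi_P(1/P)=1$. If $\mathrm{PoA}(L)\le P$, then $\phi_L\le\Phi_P$ on $[0,1/P]$.*

*Proof.* Put $u=1-1/P$. By the binomial theorem, each function $(b^{1/k}+u)^k-b$ is concave and nondecreasing. This gives (b), and with it continuity on $(0,1]$. Since $\Phi_P(0+)\le u^k$ for every $k$, (a) holds. Hölder's inequality gives
$$\big((bb')^{1/(k+k')}+u\big)^{k+k'}\le\big(b^{1/k}+u\big)^k\big((b')^{1/k'}+u\big)^{k'},$$
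which proves (c). At $b=1/P$, the term $k=1$ equals $1$ and all other terms are at least $1$.

If $\mathrm{PoA}(L)\le P$, then (3) yields $\phi_L(t)\le1+\lambda(t-1/P)\le t+u$ for $t\le1/P$. Fix $b\le1/P$ and $k\ge1$. If $b^{1/k}\le1/P$, then $\phi_L(b)\le\phi_L(b^{1/k})^k\le(b^{1/k}+u)^k$. Otherwise, $\phi_L(b)\le1\le(b^{1/k}+u)^k$. ∎

## V. Combining Resource Types

The lower bounds below use one constraint from each of two latencies. Suppose that $B>0$ and $A\le1<Q$, that $(B,A)$ is a limit of points of $L$, and that $(1,Q)$ is a point of $L$. Every pair in $S(L)$ then satisfies $\lambda B+\mu\ge A$ and $\lambda+\mu\ge Q$. Adding these with weights $Q-1$ and $1-A$, and applying Lemma 1, gives
$$\mathrm{PoA}(L)\ge\frac{Q-A}{1-A+(Q-1)B}. \tag{5}$$

### A. An Illustrative Example: Streets and Highways

Let $p$ be a polynomial of degree $d\ge1$ with nonnegative coefficients and $p(0)>0$. Consider the latency $\ell_\kappa(x)=p(x/\kappa)$ with capacity $\kappa$. Since $p'/p$ is bounded on $[0,\infty)$,
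$$\delta_\kappa:=\sup_x\frac{\ell_\kappa(x+1)}{\ell_\kappa(x)}-1\to0\qquad\text{as }\kappa\to\infty .$$
A point with $y/x=w$ has $B\ge w^{d+1}$ and $A\le w+\delta_\kappa$. Hence
$$(1,\mu_d+\delta_\kappa)\in S(\ell_\kappa),\qquad\text{where }\ \mu_d=\max_{0\le w\le1}(w-w^{d+1})=d(d+1)^{-1-1/d}. \tag{6}$$
In the limit this is the nonatomic bound of [8]. Moreover, for every fixed $\kappa$ and $0<w\le1$, letting $x\to\infty$ shows that $(w^{d+1},w)$ is a limit of points of $\ell_\kappa$.

Model a highway by the usual latency $1+0.15(x/\kappa)^4$. By (6), its price-of-anarchy is below $2.16$ for large $\kappa$. Model a street by $\ell(x)=x$, which has price-of-anarchy $5/2$ [3], [4] and has the point $(1,2)$. By (5) with $w=0.6$, the two types together have price-of-anarchy at least
$$\frac{2-0.6}{0.4+0.6^5}>2.93 .$$
Adding a more efficient type has thus weakened the guarantee.

### B. Computing the Worst Combination

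For $P,Q>1$, define
$$M(P,Q)=\sup\{\mathrm{PoA}(L\cup L'):\mathrm{PoA}(L)\le P,\ \mathrm{PoA}(L')\le Q\}$$
and
$$F(P,Q)=\max_{0\le b\le1/P}\ \frac{Q-\Phi_P(b)}{1-\Phi_P(b)+(Q-1)b}. \tag{7}$$

**Theorem 3.** *For all $P,Q>1$,*
$$M(P,Q)=\max\{F(P,Q),F(Q,P)\}.$$
*The supremum is unchanged if $L$ and $L'$ each consist of a single latency.*

When the guarantees agree, (7) can be solved explicitly.

**Theorem 4.** *For every $P>1$,*
$$M(P,P)=P+\frac{(4P-1)(P-1)^2}{5P-2}.$$
*Every family $L$ with $\mathrm{PoA}(\ell)\le P$ for all $\ell\in L$ satisfies $\mathrm{PoA}(L)\le M(P,P)$. Families of two latencies come arbitrarily close to this bound.*

For instance, $M(2,2)=23/8$ and $M(5/2,5/2)=31/7$. The loss is of second order as $P\downarrow1$, while $M(P,P)\sim\frac45P^2$ as $P\to\infty$. The upper bounds are smoothness bounds, so they also cover coarse-correlated equilibria [2].

### C. Returning to Polynomial Latencies

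The extremal latencies that we construct are bounded and not convex. The exponent $2$, however, already occurs among polynomials.

**Theorem 5.** *For an integer $k\ge3$, let $P=k^{k+1}$. For sufficiently large $\kappa=\kappa(k)$, the latencies $x^k$ and $(1+x/\kappa)^{P-1}$ each have price-of-anarchy at most $P$. Their union has price-of-anarchy $P^{2-o(1)}$ as $k\to\infty$.*

## VI. Extensions

### A. Approximate Equilibria

A pair $(\lambda,\mu)$ controls $\alpha$-equilibria directly only when $\alpha<1/\mu$. Composition removes this limitation.

**Corollary 1.** *If $\mathrm{PoA}(L)\le P<\infty$, then for all $\alpha,\beta\ge1$ we have $\mathrm{PoA}_{\alpha\beta}(L)\le\mathrm{PoA}_\alpha(L)\,\mathrm{PoA}_\beta(L)$ and*
$$\mathrm{PoA}_\alpha(L)\le\inf_k\Big(\alpha^{-1/k}-1+\frac1P\Big)^{-k}, \tag{8}$$
*where $k$ ranges over the positive integers for which the base is positive. For each $P\ge1$, a single family with price-of-anarchy $P$ attains (8) for all $\alpha$.*

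*Proof.* By (c), $\phi_L^{-1}$ is supermultiplicative on $(0,1]$, so the first claim follows from (4). The right side of (8) equals $1/\Phi_P^{-1}(1/\alpha)$. Hence (8) follows from (4) and Lemma 3. Equality holds for a family with profile $\Phi_P$, which exists by Theorem 2. ∎

### B. A Fixed Number of Agents

Let
$$R_n=\sup_{L\text{ finite}}\ \frac{\mathrm{PoA}^n(L)}{\max_{\ell\in L}\mathrm{PoA}^n(\ell)} .$$

**Theorem 6.** *The factor $R_n$ is finite for every $n$, and as $n\to\infty$,*
$$R_n=\Big(\frac12+o(1)\Big)\sqrt{(e-1)(n-1)!}\,.$$

### C. Weighted Congestion Games

In this subsection, latencies are continuous, nondecreasing functions $\ell:[0,\infty)\to(0,\infty)$. Agents have arbitrary positive weights, and the load of a resource is the total weight on it. Resource $r$ has latency $v_r\ell_r(x/\kappa_r)$, with $\ell_r\in L$, $v_r\ge0$ and an arbitrary capacity $\kappa_r>0$. The system cost is the sum over resources of load times latency.

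Let $\mathrm{PoA}_{\rm w}(L)$ be the price-of-anarchy of the pure equilibria of these games. By [6] (see also Lemma 1 and Theorem 1 of [7]), it equals the infimum of $\lambda/(1-\mu)$ over the pairs with $\mu<1$ such that
$$y\,\ell(x+y)\le\lambda\,c(y)+\mu\,c(x)\qquad\text{for all }\ell\in L\text{ and real }x,y\ge0. \tag{9}$$

**Theorem 7.** *In this model, as $P\to\infty$,*
$$\sup\{\mathrm{PoA}_{\rm w}(L):\mathrm{PoA}_{\rm w}(\ell)\le P\text{ for all }\ell\in L\}=\Big(\frac23+o(1)\Big)P^{4/3}.$$
*Two latencies suffice for the lower bound.*

The exponent can be smaller than in Theorem 4 because a guarantee for all weights is a stronger hypothesis. Table 1 collects the results.

**Table 1.** Worst price-of-anarchy of a combination of types, each of which has price-of-anarchy at most $P>1$ in the same model.

| Model | Worst case | Reference |
|---|---|---|
| Nonatomic routing, constants included | $P$ | [8] |
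| Weighted congestion games | $(\frac23+o(1))P^{4/3}$ | Theorem 7 |
| Unweighted congestion games | $P+\frac{(4P-1)(P-1)^2}{5P-2}$ | Theorem 4 |
| Types with $f(1)=c(1)$, for $n\ge\max\{2,P\}$ | $P^2$ | Theorem 1 |
| Arbitrary types | unbounded | Section III |

## VII. Conclusions

We determined what separate efficiency guarantees for resource types imply about their combination. In unweighted congestion games the price-of-anarchy can be squared, with sharp leading constant $4/5$. In weighted games the exponent is $4/3$. The main tool is a composition law for smoothness parameters which, together with elementary shape conditions, characterizes the possible profiles in the unweighted case. We have not determined the exact worst case for convex latencies, or for prescribed values of both $n$ and $P$.

## Appendix

### Proof of Lemma 1

Let $a$ be an $\alpha$-equilibrium, let $a'$ be any allocation, and let $(\lambda,\mu)\in S(L)$. Then
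$$\frac{C(a)}\alpha\le\sum_iJ_i(a_i',a_{-i})\le\sum_rv_r|a'|_r\,\ell_r(|a|_r+1)\le\lambda C(a')+\mu C(a).$$
This proves the upper bound.

Now suppose that $K=\mathrm{PoA}_\alpha(L)$ is finite. Let $\Gamma\subseteq\mathbb R^2$ be the convex cone generated by the vectors
$$\big(\alpha y\,\ell(x+1)-c(x),\ \ c(x)-Kc(y)\big),\qquad\ell\in L,\quad x,y\in\{0,1,\dots\}.$$
We claim that $\Gamma$ misses the open positive quadrant. Suppose instead that finitely many triples $(\ell_j,x_j,y_j)$ with weights $v_j$ produce a vector in that quadrant.

We use the cyclic construction of [2]. Take $n\ge\max_j(x_j+y_j)$ agents. For each $j$, create resources indexed by $\mathbb Z_n$, with latency $\ell_j$ and value $v_j$. Agent $i$ has two actions. In every cycle $j$, action $a_i$ uses the resources $i+1,\dots,i+x_j$, and action $a_i'$ uses the next $y_j$ resources. Then
$$J_i(a)=\sum_jv_jc_j(x_j),\qquad J_i(a_i',a_{-i})=\sum_jv_jy_j\ell_j(x_j+1),$$
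while $C(a)=n\sum_jv_jc_j(x_j)$ and $C(a')=n\sum_jv_jc_j(y_j)$. So $a$ is an $\alpha$-equilibrium with $C(a)>KC(a')$, a contradiction.

By separation, there are $p,q\ge0$, not both zero, such that
$$p\big(\alpha y\,\ell(x+1)-c(x)\big)+q\big(c(x)-Kc(y)\big)\le0$$
for all $\ell,x,y$. The cases $(x,y)=(0,1)$ and $(1,0)$ give $\alpha p\le Kq$ and $q\le p$, so $p,q>0$. The pair $\lambda=Kq/(\alpha p)$, $\mu=(p-q)/(\alpha p)$ lies in $S(L)$ and satisfies $\alpha\lambda/(1-\alpha\mu)=K$. ∎

### Proof of Theorem 2

*Necessity.* The function $\phi_L(b)-b$ is an infimum of nondecreasing affine functions. This gives (b) and continuity on $(0,1]$.

Fix $b,b'\in(0,1]$ and two pairs $(\lambda,\mu),(\lambda',\mu')\in S(L)$. Apply Lemma 2 with $s=1/(\lambda'b'+\mu')$. Since $1-s\mu'=s\lambda'b'$, we obtain
$$\phi_L(bb')\le\frac{\lambda}{sb'}\,bb'+\frac\mu s=(\lambda b+\mu)(\lambda'b'+\mu').$$
Taking infima proves (c) for positive arguments.

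By Lemma 1, some pair has $\mu<1$, so $\phi_L(b_0)<1$ for some $b_0\in(0,1)$. Then $\phi_L(b_0^k)\le\phi_L(b_0)^k\to0$. By monotonicity, this proves (a) and completes (c).

Finally, $\phi_L$ is strictly increasing and $\phi_L(1)\ge1$. For $b\in(0,1]$, Lemma 1 shows that $\phi_L(b)<1/\alpha$ if and only if $\mathrm{PoA}_\alpha(L)<1/b$. This is (4).

*Sufficiency.* Let $\phi$ be admissible. We will repeatedly use the following consequence of concavity:
$$\phi(\theta t)\ge\theta\,\phi(t)\qquad\text{for }\theta,t\in[0,1]. \tag{10}$$
Let $L$ consist of all latencies whose points all satisfy $A\le\phi(B)$. It contains the constant latencies.

A supporting line of $\phi$ at $b\in(0,1)$ has slope at least $1$ and nonnegative intercept, so it belongs to $S(L)$. For small $b$ its intercept is below $1$. Hence $\mathrm{PoA}(L)<\infty$ and $\phi_L\le\phi$.

It remains to show that, for $b\in(0,1)$ and $w=\phi(b)$, the pair $(b,w)$ is a limit of points of $L$. This gives $\phi_L(b)\ge\phi(b)$, and the endpoints follow by continuity. If $\phi(1)=1$, then $\phi(b)=b$ and a constant latency suffices. We therefore assume $\eta:=\phi(1)-1>0$.

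*Case 1: $w>1$.* For a large integer $N$, let
$$\ell(x)=\min\big\{w/b,\ \max\{1,\ w^{x-N}/b\}\big\}.$$
Since $\ell\ge1$, (10) gives $\phi(B)\ge(y/x)\,\phi(1/\ell(x))$ at every point of $\ell$. So $\ell\in L$ provided that
$$\frac{\ell(x+1)}{\ell(x)}\le\phi\Big(\frac1{\ell(x)}\Big)\qquad\text{for all }x\ge1 .$$
For $x\le N$, the left side is at most $w$ and the right side is at least $\phi(b)=w$. For $x>N$, the left side is $1$ and the right side is $\phi(b/w)\ge1$, by (10).

Fix an integer $k$ with $w^{-k}\le b$. The loads $(x,y)=(N,N-k)$ give the point $(1-k/N)(b,w)$, which tends to $(b,w)$.

*Case 2: $w\le1$.* Let $\psi=\phi^{-1}$ on $(0,1]$, and set
$$h(s)=\frac1{s\,\psi(1/s)},\qquad s\ge1 .$$
Since $h(s)=\phi(t)/t$ at $t=\psi(1/s)$, the function $h$ is nondecreasing and at least $1$. By (c), $\psi$ is supermultiplicative, so $h(ss')\le h(s)h(s')$.

Put $H=h(1/w)=w/b$. Define $g(t)=1$ for $0<t\le1$ and $g(t)=\min\{H,h(t)\}$ for $t>1$. Then $g$ is nondecreasing, and
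$$g(st)\le h(s)\,g(t)\qquad\text{for }s\ge1,\ t>0. \tag{11}$$
For $t\le1$ this follows from $g(st)\le g(s)\le h(s)$. For $t>1$ it follows from the submultiplicativity of $h$.

We remove the jumps of $g$ by averaging:
$$\bar g(x)=\frac1N\sum_{j=1}^Ng\Big(\frac{x}{N^2+j}\Big).$$
For integers $m\ge2$ and $x\ge1$ we have $g((x+1)/m)\le g(x/(m-1))$. Indeed, the left side equals $1$ if $x+1\le m$, and otherwise $(x+1)/m\le x/(m-1)$. Shifting the summation index therefore gives
$$\bar g(x+1)\le\bar g(x)+H/N. \tag{12}$$

Let $\ell=\bar g+\delta$, where $\delta=H/(\eta N)$. Fix $1\le y\le x$ and put $\theta=\bar g(x)/\ell(x)$. By (11), $\bar g(x)\le h(x/y)\,\bar g(y)$. Hence
$$B=\theta\,\frac{y\,\bar g(y)}{x\,\bar g(x)}+(1-\theta)\frac yx\ \ge\ \theta\,\psi\Big(\frac yx\Big)+(1-\theta)\frac yx .$$
Concavity, (10) and (12) now give
$$\phi(B)\ge\frac yx\big(\theta+(1-\theta)(1+\eta)\big)=\frac yx\cdot\frac{\bar g(x)+\delta+H/N}{\ell(x)}\ge A .$$
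Thus $\ell\in L$.

Take $y=N^2$ and $x=\lfloor(N^2+N)/w\rfloor+1$. Then $\bar g(y)=1$ and $\bar g(x)=\bar g(x+1)=H$. As $N\to\infty$, the corresponding points tend to $(w/H,w)=(b,w)$. ∎

### Proof of Theorem 3

*Upper bound.* By (3), choose $(\lambda_1,1-\lambda_1/P)\in S(L)$ and $(\lambda_2,1-\lambda_2/Q)\in S(L')$. Exchanging $(L,P)$ with $(L',Q)$ if necessary, assume $\lambda_1\le\lambda_2$. Let $K=F(P,Q)$. The two endpoints in (7) show that $K\ge\max\{P,Q\}$.

Say that $\lambda$ *covers* a point $(B,A)$ if
$$A-1\le\lambda\,(B-1/K).$$
Then $\lambda_1$ covers all points of $L$, and $\lambda_2$ covers all points of $L'$. Let $\lambda^*=K(Q-1)/(K-1)$, and let $\lambda$ be the element of $[\lambda_1,\lambda_2]$ nearest to $\lambda^*$. We check that $\lambda$ covers every point of both families.

- A point of $L$ with $B\ge1/K$ is covered because $\lambda\ge\lambda_1$.
- A point of $L'$ with $B\le1/K$ is covered because $\lambda\le\lambda_2$.
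- A point of $L$ with $B<1/K$ has $A\le\Phi_P(B)$, by Lemma 3. Rearranging (7) gives $\Phi_P(B)-1\le\lambda^*(B-1/K)$. The point is thus covered by both $\lambda_1$ and $\lambda^*$, and hence by $\lambda\le\max\{\lambda_1,\lambda^*\}$.
- A point of $L'$ with $B>1/K$ has $A-1\le\lambda_2(B-1/Q)\le\max\{0,QB-1\}$. The last expression is convex in $B$, vanishes at $1/K$, and equals $Q-1$ at $1$. It is therefore at most $\lambda^*(B-1/K)$. The point is covered by both $\lambda_2$ and $\lambda^*$, and hence by $\lambda\ge\min\{\lambda_2,\lambda^*\}$.

Since $1\le\lambda\le Q\le K$, we conclude that $(\lambda,1-\lambda/K)\in S(L\cup L')$. Hence $\mathrm{PoA}(L\cup L')\le K$.

*Lower bound.* Let $\ell'(1)=1$ and $\ell'(x)=Q$ for $x\ge2$. Then $(Q,0)\in S(\ell')$, so $\mathrm{PoA}(\ell')\le Q$. Also, $(1,Q)$ is a point of $\ell'$.

Fix $b\in(0,1/P]$. By Lemma 3 and Theorem 2, there are latencies $\ell$ with $\mathrm{PoA}(\ell)\le P$ that have points arbitrarily close to $(b,\Phi_P(b))$. For $b<1/P$, these points eventually satisfy $A\le1$, so (5) applies to $\{\ell,\ell'\}$. Passing to the limit, and using the continuity of the ratio in (7), shows that such pairs have price-of-anarchy with supremum at least $F(P,Q)$. The same argument applies with $P$ and $Q$ exchanged. ∎

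### Proof of Theorem 4

Put $u=1-1/P$ and
$$b_0=\frac1{4P^2},\qquad A_0=\Big(1-\frac1{2P}\Big)^2 .$$
At $b_0$, the terms $k=1$ and $k=2$ in the definition of $\Phi_P$ both equal $A_0$. The function $k\mapsto k\ln(b_0^{1/k}+u)$ is convex on $(0,\infty)$, being a perspective of the convex function $v\mapsto\ln(e^v+u)$. The terms with $k\ge3$ are therefore no smaller, and $\Phi_P(b_0)=A_0$.

The first two terms are concave in $b$, with slopes $1$ and $2P-1$ at $b_0$. Every line through $(b_0,A_0)$ with slope in $[1,2P-1]$ thus lies above $\Phi_P$. The line through $(b_0,A_0)$ and $(1,P)$ is one of these, because its slope is
$$\frac{P-A_0}{1-b_0}=1+\frac{4P(P-1)^2}{4P^2-1}\in[1,P].$$
It follows that $\sigma(b)=(P-\Phi_P(b))/(1-b)$ is minimized at $b_0$.

For $Q=P$, the ratio in (7) equals $\sigma/(\sigma-P+1)$, which decreases in $\sigma$. Its maximum is therefore attained at $b_0$, and
$$M(P,P)=\frac{P-A_0}{1-A_0+(P-1)b_0}=\frac{4P^3-(2P-1)^2}{5P-2}=P+\frac{(4P-1)(P-1)^2}{5P-2}.$$

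Now let $K=M(P,P)$, and suppose that $\mathrm{PoA}(\ell)\le P$ for every $\ell\in L$. The sets
$$I_\ell=\{\lambda\in[1,K]:(\lambda,1-\lambda/K)\in S(\ell)\}$$
are compact intervals. Any two of them intersect, by the definition of $K$ and (3). Hence they all share a point, and (3) gives $\mathrm{PoA}(L)\le K$. The last claim is part of Theorem 3. ∎

### Proof of Theorem 5

By [5], $\mathrm{PoA}(x^k)\le\xi^{k+1}$, where $\xi$ is the positive root of $(\xi+1)^k=\xi^{k+1}$. Since $(1+1/k)^k<3\le k$, we have $\xi\le k$, and so $\mathrm{PoA}(x^k)\le P$. For the second latency, apply (6) with $d=P-1$ and note that $\mu_d<1-1/P$.

Let $(\lambda,\mu)$ with $\mu<1$ satisfy (2) for both latencies. For $x=\lfloor k/(2\ln k)\rfloor\ge1$,
$$(1+1/x)^k\ge2^{k/x}\ge k\ge2x .$$
The constraint of the first latency at $(x,1)$ therefore gives
$$\lambda\ge(x+1)^k-x^{k+1}\ge x^{k+1}=P^{1-o(1)}.$$
The second latency has $(w^P,w)$ as a limit of points, so $1-\mu\le1-w+\lambda w^P$. With $w=1-2(\ln P)/P$, this yields
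$$\frac{1-\mu}{\lambda}\le\frac{2\ln P}{P\lambda}+\frac1{P^2}\le P^{-2+o(1)}.$$
Lemma 1 gives the lower bound, and Theorem 4 gives the matching upper bound. ∎

### Proof of Theorem 6

Clearly $R_1=1$, so let $n\ge2$. Substitute $\lambda=1/\nu$ and $\mu=1-\rho/\nu$ in (1). Then $\mathrm{PoA}^n(L)$ is the minimum of $\lambda/(1-\mu)$ over the pairs with $\lambda\ge1$ and $0\le\mu<1$ such that
$$z\,\ell(x)+(y-z)\,\ell(x+1)\le\lambda\,c(y)+\mu\,c(x),\qquad z=\max\{0,x+y-n\}, \tag{13}$$
for all $\ell\in L$ and $1\le x,y\le n$. The constraints with $y>x$ hold automatically. Put
$$D=\Big(e-1+\frac1n\Big)(n-1)!\,.$$

*Upper bound.* Let $P=\max_{\ell\in L}\mathrm{PoA}^n(\ell)$. Fix $\ell\in L$, normalized so that $\ell(1)=1$. Choose $\lambda\in[1,P]$ such that $(\lambda,1-\lambda/P)$ satisfies (13) for $\ell$.

The constraints with $y=1$ and $x<n$ give $\ell(x+1)\le\lambda+c(x)$, that is,
$$\frac{c(x+1)}{(x+1)!}\le\frac\lambda{x!}+\frac{c(x)}{x!}.$$
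Hence, for $x\le n$,
$$c(x)\le\big(1+(e-1)\lambda\big)\,x!\le e\lambda\,x!\,. \tag{14}$$

We claim that $c(n-1)\le\lambda D$ once $n$ is large. If $\lambda\ge n$, this follows from (14). If $\lambda<n$, the constraint at $(n-2,2)$ gives $\ell(n-1)\le\lambda\ell(2)+c(n-2)/2$, and $\ell(2)\le n+1$. Thus
$$c(n-1)\le\lambda\Big(n^2+\frac e2(n-1)!\Big),$$
and the claim follows because $e/2<e-1$.

Put $t=\lambda/P$ and $\varepsilon=2/\sqrt D-1/D$. For $1\le y\le x\le n-1$ we have $c(y)\ge1\ge c(x)/(\lambda D)$. Therefore
$$\lambda c(y)+(1-t)c(x)\le Pc(y)+\Big(1-t-\frac{1/t-1}{D}\Big)c(x)\le Pc(y)+(1-\varepsilon)c(x).$$
For $x=n$, the left side of (13) is $(y/n)c(n)$. This is at most $Pc(y)$ if $y=n$, and at most $(1-1/n)c(n)$ otherwise.

So $(P,1-\min\{\varepsilon,1/n\})$ satisfies (13) for every $\ell\in L$, and
$$R_n\le\max\{n,1/\varepsilon\}=\Big(\frac12+o(1)\Big)\sqrt D .$$
By (14), the same argument with $e(n-1)!$ in place of $D$ works for every $n\ge2$. This proves finiteness.

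*Lower bound.* Fix a large $n$, and put $t=D^{-1/2}$ and $\mu=1-t\ge1/2$. For large $K$, define
$$\ell(1)=1,\qquad\ell(x+1)=K+\mu\,c(x)\quad(1\le x<n),$$
and keep $\ell$ constant from $n$ on. This is a latency, and $\ell(n)=O(K)$ for fixed $n$.

The pair $(K,\mu)$ satisfies (13) for $\ell$ once $K$ is large. For $y=1$ and $x<n$ there is equality. For $y=1$ and $x=n$ it suffices that $\mu n\ge1$. For $y\ge2$ we have $Kc(y)\ge K^2\ge n\ell(n)$. Thus $\mathrm{PoA}^n(\ell)\le P:=K/t$.

Let $\ell'(1)=1$ and $\ell'(x)=P$ for $x\ge2$, so that $\mathrm{PoA}^n(\ell')\le P$. Suppose that $(\lambda',\mu')$ with $\mu'<1$ satisfies (13) for both latencies. The constraint of $\ell'$ at $(1,1)$ and that of $\ell$ at $(n-1,1)$ give
$$\lambda'\ge P-1,\qquad1-\mu'\le t+\frac{\lambda'}{c(n-1)} .$$
Solving the recursion yields
$$c(n-1)\ge K\mu^n(n-1)!\sum_{j=1}^{n-2}\frac1{j!}=(1-o(1))KD,$$
where $o(1)$ refers to $n\to\infty$ and does not depend on $K$. Consequently,
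$$\frac1{R_n}\le\frac{P}{\mathrm{PoA}^n(\{\ell,\ell'\})}\le\frac{tP}{P-1}+\frac{1+o(1)}{tD}.$$
Letting $K\to\infty$ gives $1/R_n\le(2+o(1))/\sqrt D$. ∎

### Proof of Theorem 7

Call a pair *valid* for $\ell$ if it satisfies (9) for $\ell$. The valid pairs form a closed convex subset of $[1,\infty)\times[0,\infty)$, and raising either coordinate preserves validity.

*Upper bound.* Suppose that $\mathrm{PoA}_{\rm w}(\ell)\le P$. Choose a valid pair with $1\le\lambda\le P$ and $\mu=1-\lambda/P$. Taking $x=y$ in (9) gives $\ell(2y)\le(\lambda+1)\ell(y)$. Applying (9) at $(x,2y)$ then gives
$$y\,\ell(x+y)\le y\,\ell(x+2y)\le\lambda(\lambda+1)c(y)+\frac\mu2c(x).$$
So $(\lambda^2+\lambda,\mu/2)$ is also valid.

If $\lambda^2+\lambda\le P$, then $(P,1/2)$ is valid. If $\lambda\ge2P^{2/3}$, then $(P,1-2P^{-1/3})$ is valid.

In the remaining case, $\mu\ge1-2P^{-1/3}$. Average the two valid pairs, giving the second the weight $(P-\lambda)/\lambda^2=\mu P/\lambda^2\in[0,1]$. The result is $(P,1-\varepsilon)$, where
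$$\varepsilon=\frac\lambda P+\frac{\mu^2P}{2\lambda^2}\ge\frac32\mu^{2/3}P^{-1/3}$$
by the arithmetic–geometric mean inequality.

Hence a single pair of the form $\big(P,\,1-(\frac32-o(1))P^{-1/3}\big)$ is valid for all such $\ell$. This proves the upper bound.

*Lower bound.* Put
$$K=P^{2/3},\qquad\mu=1-\frac{K+1}P,\qquad X=2+\frac K\mu ,$$
and take $P$ large enough that $K\ge2$ and $\mu\ge1/2$. Let $\ell(0)=1$ and
$$\ell(t)=\max\{1,\,2K(1-1/t)\}\ \text{ on }(0,X],\qquad\ell(t)=2K^2\ \text{ on }[X+1,\infty).$$
On $[X,X+1]$, interpolate affinely; the slope there is at least $2K$. Then $c(t)\ge2K(t-1)_+$ for all $t\ge0$, where $(\cdot)_+$ is the positive part.

We claim that $(K+1,\mu)$ is valid for $\ell$, so that $\mathrm{PoA}_{\rm w}(\ell)\le P$. Fix $y>0$.

Suppose first that $x+y\ge X$. The left side of (9) is at most $2K^2y$. If $y\le1$, then $x-1\ge K/\mu$, and so $\mu c(x)\ge2K^2$. If $y>1$, then $x-1\ge K/\mu-(y-1)$, and the right side is at least
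$$2K\big[(K+1)(y-1)+K-\mu(y-1)\big]\ge2K^2y .$$

Suppose next that $x+y<X$. Then $\ell(x+y)\le2K$, so (9) holds if $\ell(y)\ge2$. Otherwise, $y<1+1/(K-1)\le2$. Using $2K(1-1/t)\le Kt/2$, we obtain
$$\ell(x+y)\le\max\Big\{1,\frac{K(x+y)}2\Big\}\le K+1+\frac K2(x-1)_+\le(K+1)\ell(y)+\frac{\mu\,c(x)}y .$$
This proves the claim.

Let $\ell'$ equal $1$ on $[0,1]$, equal $P$ on $[2,\infty)$, and be affine in between. The pair $(P,0)$ is valid for $\ell'$, so $\mathrm{PoA}_{\rm w}(\ell')\le P$.

Suppose that $(\lambda',\mu')$ with $\mu'<1$ is valid for both latencies. The constraint of $\ell'$ at $(1,1)$ gives $\lambda'\ge P-1$. The constraint of $\ell$ at $(X,1)$ reads
$$2K^2\le\lambda'+2K(X-1)\mu' .$$
Since $X-1\ge K$ and $K/(X-1)\ge\mu-1/K$, it follows that $\mu'\ge\mu-1/K-\lambda'/(2K^2)$. Therefore
$$\frac{1-\mu'}{\lambda'}\le\frac{(K+1)/P+1/K}{P-1}+\frac1{2K^2}=\Big(\frac32+o(1)\Big)P^{-4/3}.$$
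Hence $\mathrm{PoA}_{\rm w}(\{\ell,\ell'\})\ge(\frac23-o(1))P^{4/3}$. ∎
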